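\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\B}{\mathbf{B}}
\newcommand{\Bs}{\mathbf{B}^\ast}
\newcommand{\Bh}{\widehat{\mathbf{B}}}
\newcommand{\X}{\widetilde{\mathbf{X}}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Mr}{\mathcal{M}_r}
\newcommand{\E}{\mathit{E}}

\title{An Elementary Proof of the Convergence Rate of\\ Low-Rank Global Fr\'echet Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han and Huang (2025) proposed a penalized rank-$r$ estimator for regressing distributions on $p$ covariates over a grid of $M$ quantile levels. Their main theorem gives it the Frobenius rate $\sqrt{r(p+M)/n}+\sqrt{\lambda pM/n}$. We prove this rate from one second-moment calculation and one quadratic inequality. The proof covers sampling from a fixed population with any grid size. It also covers growing dimensions whenever $r/p+r/M+\lambda$ stays away from zero. This restriction cannot be removed: when that quantity tends to zero, we give a model that meets all the assumptions and violates the rate. Their bounds for the coefficient function and for prediction hold without the restriction, in a sharper form.
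\end{abstract}

\noindent\textbf{Keywords:} Fr\'echet regression, quantile functions, reduced-rank regression, penalized least squares, rate of convergence

\section{Introduction}

In many regression problems each response is a probability distribution. Global Fr\'echet regression \cite{PM} relates such responses to Euclidean covariates. On the real line with the Wasserstein metric, it leads to a linear model for quantile functions. Han and Huang \cite{HH} evaluate this model at $M$ quantile levels and estimate the $p\times M$ coefficient matrix $\Bs$ by penalized least squares over matrices of rank $r$. Their main result, Theorem 2.2, states that
\begin{equation}\label{eq:HH}
\|\Bh-\Bs\|_F=O_P\Big(\sqrt{r(p+M)/n}+\sqrt{\lambda pM/n}\Big),
\end{equation}
where $n$ is the sample size and $\lambda$ is the tuning parameter.

Two routes to bounds of this form are closest to our problem. Han and Huang follow Huang et al.\ \cite{HYFZ}. They split the noise into four blocks along the tangent and normal spaces of the rank-$r$ manifold, apply a concentration inequality to each block, and control the normal part by a curvature lemma. Bunea, She and Wegkamp \cite[Theorem 5 and Corollary 6]{BSW} give a shorter argument for unpenalized reduced-rank regression. They compare the criterion at the estimator and at a competitor, use the duality of the nuclear and operator norms, and bound the largest singular value of the projected noise. Their last step assumes independent noise entries, which the values of a random quantile function do not provide.

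In this work, we show that neither manifold geometry nor a singular value bound is needed for \eqref{eq:HH}. Put
\begin{equation}\label{eq:kappa}
\kappa_n=\frac rp+\frac rM+\lambda .
\end{equation}
Up to a factor of $\sqrt2$, the rate in \eqref{eq:HH} equals $\sqrt{\kappa_n\,pM/n}$. When $\kappa_n$ is bounded away from zero, it therefore suffices to prove the ordinary least-squares rate $\sqrt{(1+\lambda)pM/n}$, and the Cauchy--Schwarz inequality gives that rate. This includes the formal setting of \cite{HH}, a random sample from one population, where $p$ is fixed and $\kappa_n\ge1/p$.

The discussion in \cite{HH} also reads \eqref{eq:HH} as a gain over unconstrained estimation when $p$ and $M$ are both large. Such a gain in order requires $\kappa_n\to0$. \emph{Under that reading the theorem is false}, as we show by a counterexample. Thus we prove the theorem for fixed $p$, and we determine how far it extends to growing $p$.

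The tools in our proof are standard. The comparison of criterion values is also the starting point of \cite{BSW, HH}. The equivalence of a rank-restricted design condition with an ordinary eigenvalue bound is noted in \cite[Remark (ii) after Corollary 8]{BSW}. A term involving the penalty at the true parameter appears in \cite{HYFZ}, and \cite{HH} states the least-squares rate for the unconstrained estimator. What we add is that this rate already yields \eqref{eq:HH}, and that the assumptions allow nothing better. Our counterexample aligns the noise with the signal. The role of such alignment in reduced-rank regression is also studied by Brogat-Motte et al.\ \cite{BM}.

Section \ref{sec:method} describes the estimator and states the results, and Section \ref{sec:conclusion} concludes. The conditions on the penalty and the design, and all proofs, are in the Appendix.

\section{Methodology}\label{sec:method}

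\subsection{Model and Estimation}

Let $Y$ be a random distribution function with a nonrandom support $\mathcal S\subset\mathbb R$, and let $Q_Y$ be its quantile function. Let $X\in[0,1]^p$ have mean $\mu$ and invertible covariance matrix $\Sigma$. The model of \cite{HH} is
\begin{equation}\label{eq:model}
Q(u|x):=\E\big(Q_Y(u)\mid X=x\big)=\alpha(u)+\beta^\ast(u)^\top(x-\mu)\qquad(u\in[0,1]).
\end{equation}
The pseudo-error $\varepsilon(u)=Q_Y(u)-Q(u|X)$ has conditional mean zero given $X$. As in \cite{HH}, the common support makes $Q_Y(0)$ nonrandom, so $\varepsilon(0)=0$ and $\beta^\ast(0)=0$. We write $T$ for the random transport map with $Q_Y=T\circ Q(\cdot|X)$.

Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,X)$, and let $u_m=m/M$. With bars denoting sample means and $1\le m\le M$, define
\[
\X=(X_{i,j}-\bar X_j)_{i,j},\quad
\widetilde{\mathbf Q}=\big(Q_{Y_i}(u_m)-\overline Q_Y(u_m)\big)_{i,m},\quad
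\mathcal E=\big(\varepsilon_i(u_m)\big)_{i,m},\quad
\Bs=\big(\beta^\ast_j(u_m)\big)_{j,m}.
\]
Let $\Mr$ be the set of $p\times M$ matrices of rank $r$, and suppose $\Bs\in\Mr$. We take $r\ge1$, since $\mathcal M_0$ is a single point. The estimator $\Bh$ is a minimizer over $\Mr$ of
\[
\Phi(\B)=M^{-1}\|\widetilde{\mathbf Q}-\X\B\|_F^2+\lambda\J(\B).
\]
The penalties proposed in \cite{HH} are the lasso $M^{-1}\sum_{j,m}|b_{j,m}|$ and the fused lasso $M^{-1}\sum_{j,m}|b_{j,m}-b_{j,m-1}|$.

Put $\Z=\X^\top\mathcal E$. By \eqref{eq:model}, $\widetilde{\mathbf Q}-\X\Bs$ is $\mathcal E$ with its columns centered. The columns of $\X$ sum to zero, so $\X^\top(\widetilde{\mathbf Q}-\X\Bs)=\Z$. Expanding the square gives
\begin{equation}\label{eq:G}
\begin{split}
G(\Delta)&:=M\{\Phi(\Bs+\Delta)-\Phi(\Bs)\}\\
&\phantom{:}=\|\X\Delta\|_F^2-2\langle\Z,\Delta\rangle_F+\lambda M\{\J(\Bs+\Delta)-\J(\Bs)\}.
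\end{split}
\end{equation}

\subsection{Theory}

The model assumptions of \cite{HH} are listed below. The last two are both labeled (A3) there.
\begin{enumerate}[label=(A\arabic*)]
\item The distribution function with quantile function $\alpha$ is continuous and strictly increasing on $\mathcal S$.
\item $\E\exp[t\{\varepsilon(u)-\varepsilon(u')\}]\le\exp(t^2|u-u'|^2/2)$ for all $t\in\mathbb R$ and $u,u'\in[0,1]$.
\item $\mathrm{Cov}(T(s),T(s')\mid X=x)$ is continuous in $(s,s')$ and does not depend on $x$.
\item The total variation $\mathrm{TV}(\beta^\ast)$, taken in the Euclidean norm, is bounded.
\end{enumerate}
The quantities $p,M,r,\lambda$, and the population itself, may depend on $n$. The constants in the assumptions do not. Appendix \ref{sec:conditions} gives the penalty condition (C1) and the design condition (C2) of \cite{HH}. It also gives a weaker penalty condition (C1$'$), which under (A4) holds for both of the above penalties with arbitrary $\lambda$.

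\begin{thm}\label{thm:main}
Suppose that (A2) and (C2) hold, together with (C1) or (C1$'$). Then
\begin{equation}\label{eq:rate}
\|\Bh-\Bs\|_F=O_P\Big(\sqrt{(1+\lambda)pM/n}\Big).
\end{equation}
Consequently, \eqref{eq:HH} holds whenever $\liminf_n\kappa_n>0$. In particular, it holds in each of the following cases: $p$ is fixed; $M$ is fixed; $r$ is of the order of $\min(p,M)$; $\lambda$ is bounded away from zero.
\end{thm}

No lower bound on the nonzero singular values of $\Bs$ is required. Assumption (A2) serves only to bound $\E\,\varepsilon(u)^2$. The next result shows that the condition on $\kappa_n$ cannot be dropped. Since $\Mr$ is not closed, we state it for approximate minimizers, which include any exact ones.

\begin{thm}\label{thm:lower}
Let $p,M,r,\lambda$ be any sequences with $\kappa_n\to0$ and $\limsup_n p/n<1$. Suppose that
\begin{equation}\label{eq:lip}
|\J(\mathbf A)-\J(\B)|\le C_\J\sqrt{p/M}\,\|\mathbf A-\B\|_F\qquad\text{for all }\mathbf A,\B\in\mathbb R^{p\times M},
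\end{equation}
as is true of the lasso and the fused lasso. Then there are models satisfying (A1)--(A4), (C1) and (C2) in which every estimator $\Bh\in\Mr$ with $\Phi(\Bh)\le\inf_{\Mr}\Phi+1$ obeys
\[
\sqrt{pM/n}=O_P\big(\|\Bh-\Bs\|_F\big).
\]
Hence the ratio of $\|\Bh-\Bs\|_F$ to the rate in \eqref{eq:HH} tends to infinity in probability.
\end{thm}

For example, take $r=1$, $p=M=\lfloor n^{1/3}\rfloor$ and $\lambda=(p+M)/(pM)$, the tuning suggested in \cite{HH}. Then \eqref{eq:HH} would give the order $n^{-1/3}$, whereas the error has exact order $n^{-1/6}$.

Finally, we turn to the two consequences drawn from \eqref{eq:HH} in \cite{HH}. Let $\hat\beta$ interpolate the columns of $\Bh$ linearly, with $\hat\beta(0)=0$. For a new independent observation, put $\widehat Q_{\rm new}=\overline Q_Y+\hat\beta^\top(X_{\rm new}-\bar X)$.

\begin{thm}\label{thm:functional}
Suppose that (A2), (A4) and (C2) hold, together with (C1) or (C1$'$). Let $\rho_n=\sqrt{(1+\lambda)p/n}$. Then, with no condition on $\kappa_n$,
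\[
\|\hat\beta-\beta^\ast\|_{L^2}=O_P(\rho_n)+O(M^{-1/2}).
\]
If the largest eigenvalue of $\Sigma$ is bounded and $\sigma_\varepsilon^2=\int_0^1\mathrm{Var}(\varepsilon(u))\,\mathrm du$, then also
\[
\E\big[\|Q_{Y_{\rm new}}-\widehat Q_{\rm new}\|_{L^2}\,\big|\,(Y_i,X_i)_{i\le n}\big]\le\sigma_\varepsilon+O_P(\rho_n)+O(M^{-1/2}).
\]
\end{thm}

The last norm is the $2$-Wasserstein distance whenever $\widehat Q_{\rm new}$ is a quantile function, as \cite{HH} presumes. Since $\rho_n$ never exceeds the rate in \eqref{eq:HH}, this recovers Theorems 2.3 and 2.4 of \cite{HH} in every regime.

\section{Conclusion}\label{sec:conclusion}

When $\kappa_n$ is bounded away from zero, \eqref{eq:HH} is the usual least-squares rate and has an equally short proof. When $\kappa_n\to0$, it can fail. The reason is that a smooth error process may put variance of order $M$ in a single direction of $\mathbb R^M$. If that direction is correlated with the row space of $\Bs$, the rank constraint does not remove the noise. A gain in order from low rank therefore needs assumptions beyond those of \cite{HH}. The bounds for the coefficient function and for prediction are unaffected, and their stochastic terms do not grow as the grid is refined.

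\appendix
\section{Appendix}

\subsection{Technical Conditions}\label{sec:conditions}

\begin{enumerate}[label=(C\arabic*)]
\item $|\J(\B)-\J(\Bs)|\le C_\J\sqrt{p/M}\,\|\B-\Bs\|_F$ for $\B\in\Mr$, and $\lambda=O(n)$.
\item For each $\epsilon>0$ there is a constant $c(\epsilon)>0$ such that, with probability tending to one,
\[
\|\X(\B-\Bs)\|_F^2\ge n\,c(\epsilon)^2\|\B-\Bs\|_F^2\qquad\text{for all }\B\in\Mr\text{ with }\|\B-\Bs\|_F\ge\epsilon\sqrt M .
\]
\end{enumerate}
We have written (C1) in the form in which \cite{HH} uses it. There it is worded for $\B$ near $\Bs$ with $\|\B-\Bs\|_F>\epsilon\sqrt M$, and with a constant $C_{\J,p}(\epsilon)$. It is then applied at $\Bh$ without localization, and the constant is identified as $C_\J\sqrt p$ for the proposed penalties. The resulting term $\lambda\sqrt{pM}/n$ is reported as $O(\sqrt{\lambda pM/n})$, which means $\lambda=O(n)$. Remark \ref{rem:conventions} shows that conventions of this kind are unavoidable.

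Our proof needs only the following one-sided condition.
\begin{enumerate}
\item[(C1$'$)] There are constants $a,b\ge0$, with $b=0$ or $\lambda=O(n)$, such that
\[
\J(\Bs)-\J(\B)\le ap+b\sqrt{p/M}\,\|\B-\Bs\|_F\qquad(\B\in\Mr).
\]
\end{enumerate}
Condition (C1) implies (C1$'$) with $a=0$. Any nonnegative penalty with $\J(\Bs)=O(p)$ satisfies (C1$'$) with $b=0$, for arbitrary $\lambda$ and without any form of (C1). This covers every fixed nonnegative penalty when the population and the grid are fixed. It also covers the lasso and the fused lasso in all regimes. Indeed, both are seminorms bounded by $2\sqrt{p/M}\,\|\cdot\|_F$, which gives \eqref{eq:lip} and $\J(\Bs)\le2\sqrt p\,\mathrm{TV}(\beta^\ast)$.

\subsection{Proofs of Theorems}

Let $c=c(1)$, and let $\Omega_n$ be the event in (C2) for $\epsilon=1$, so that $P(\Omega_n)\to1$.

\begin{lem}\label{lem}
(i) Under (A2), $\E\|\Z\|_F^2\le npM$. (ii) On $\Omega_n$, $\|\X w\|_2^2\ge nc^2\|w\|_2^2$ for all $w\in\mathbb R^p$.
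\end{lem}

\begin{proof}
(i) By (A2) with $u'=0$, we have $1+t^2\E\,\varepsilon(u)^2/2\le\E\cosh(t\varepsilon(u))\le e^{t^2/2}$. Letting $t\to0$ gives $\E\,\varepsilon(u)^2\le1$. Given the covariates, the $\varepsilon_i$ are independent and centered. Hence
\[
\E Z_{j,m}^2=\sum_{i=1}^n\E\big[(X_{i,j}-\bar X_j)^2\varepsilon_i(u_m)^2\big]\le n .
\]

(ii) Let $w\ne0$, and let $v$ be a unit vector in the row space of $\Bs$. The rows of $\Bs+twv^\top$ lie in that space, so its rank is at most $r$. Some $r\times r$ minor is a polynomial in $t$ that is nonzero at $t=0$, so the rank equals $r$ for all large $t$. Apply (C2) to this matrix for large $t$ and divide by $t^2$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

Let $d=\|\Bh-\Bs\|_F$. Since $\Bs$ is feasible, $G(\Bh-\Bs)\le0$. We bound the three terms of \eqref{eq:G} by Lemma \ref{lem}(ii) applied to each column, by the Cauchy--Schwarz inequality, and by (C1$'$). On $\Omega_n$, this gives
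\[
nc^2d^2\le\big(2\|\Z\|_F+b\lambda\sqrt{pM}\big)\,d+a\lambda pM .
\]
For $x,y\ge0$, the inequality $d^2\le xd+y$ implies $d\le x+\sqrt y$. Therefore
\begin{equation}\label{eq:finite}
d\le\frac{2\|\Z\|_F}{nc^2}+\bigg(\frac{b\sqrt{\lambda/n}}{c^2}+\frac{\sqrt a}{c}\bigg)\sqrt{\frac{\lambda pM}{n}} .
\end{equation}
The bracket is bounded, and $\|\Z\|_F=O_P(\sqrt{npM})$ by Lemma \ref{lem}(i) and Markov's inequality. This proves \eqref{eq:rate}. If $\kappa_n\ge\kappa>0$, then
\[
(1+\lambda)pM\le(1+\kappa^{-1})\,\kappa_n\,pM=(1+\kappa^{-1})\{r(p+M)+\lambda pM\},
\]
and \eqref{eq:HH} follows. \qed

\begin{remark}\label{rem:conventions}
To see why the conventions in (C1) are needed, fix $p$ and put $\mathbf D=\Bs/\|\Bs\|_F$. Take $s=s_n>0$ with $ns^2/M\to\infty$. Let $\J$ vanish except at $\Bs+s\mathbf D$, where it equals $-2nps^2/(\lambda M)$. (Adding a constant makes it nonnegative.) Since $\|\X\mathbf D\|_F^2\le np$, we have $G(s\mathbf D)\le-nps^2(1+o_P(1))$. Elsewhere, on $\Omega_n$, we have $G\ge-\|\Z\|_F^2/(nc^2)=-O_P(M)$. Thus $\|\Bh-\Bs\|_F=s$ with probability tending to one.

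For $\lambda=1$, a purely local condition would allow $s=n\sqrt M$, and an uncontrolled constant $C_{\J,p}(\epsilon)$ would allow $s=n^{-1/4}\sqrt M$. For $\lambda/n\to\infty$, the inequality in (C1) with $C_\J=1$ would allow $s=\lambda\sqrt{M/p}/(2n)$. Each of these choices contradicts \eqref{eq:HH}.
\end{remark}

\subsubsection{Proof of Theorem \ref{thm:lower}}

Since $\kappa_n\to0$, we have $p,M\to\infty$ and $\lambda\to0$. We may assume $r<p$ and $r\le\lfloor M/6\rfloor$.

\paragraph{The model.} On $\mathcal S=[0,1]$, define
\[
g(u)=\tfrac12\min\big(u,\tfrac13,1-u\big),\qquad h(u)=\max\big(\tfrac16-|u-\tfrac12|,\,0\big).
\]
Let $X$ be uniform on $\{0,1\}^p$, and let $\xi$ be an independent uniform sign. Set
\[
Q(u|x)=u+\sum_{j=1}^r h(u)^j\big(x_j-\tfrac12\big),\qquad T(s)=s+\xi g(s),\qquad Q_Y=T\circ Q(\cdot|X).
\]
For $x\in[0,1]^p$, the sum over $j$ is Lipschitz in $u$ with constant at most $\frac12\sum_{j\ge1}j6^{1-j}=18/25$. The function $g$ is $\frac12$-Lipschitz. Hence $Q(\cdot|x)$, $T$ and $Q_Y$ are increasing homeomorphisms of $[0,1]$.

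The map $Q(\cdot|x)$ is the identity outside $[1/3,2/3]$ and sends this interval onto itself. Since $g$ is constant on the interval, $g(Q(u|x))=g(u)$ for all $u$. Thus \eqref{eq:model} holds with
\[
\alpha(u)=u,\qquad\beta^\ast=(h,h^2,\dots,h^r,0,\dots,0)^\top,\qquad\varepsilon(u)=\xi g(u).
\]

\paragraph{The assumptions.} Assumption (A1) is immediate, and (A2) follows from $\cosh t\le e^{t^2/2}$. The covariance in (A3) is $g(s)g(s')$. For (A4), $\mathrm{TV}(\beta^\ast)\le2\sum_{j\ge1}6^{-j}=2/5$. Condition (C1) follows from \eqref{eq:lip} and $\lambda\to0$. The interval $(1/3,1/2]$ contains at least $r$ grid points, at which $h$ takes distinct positive values. By the Vandermonde determinant, $\Bs$ has rank $r$.

For (C2) we use the following case of a theorem of Rudelson and Vershynin \cite[Theorem 1.1]{RV}. There are absolute constants $C_0,c_0>0$ such that an $n\times k$ matrix $\mathbf A$ of independent uniform signs, with $n\ge k$, satisfies
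\[
P\big\{\sigma_{\min}(\mathbf A)\le t(\sqrt n-\sqrt{k-1})\big\}\le(C_0t)^{n-k+1}+e^{-c_0n}\qquad(t>0).
\]
Let $\mathbf R$ be the $n\times(p+1)$ matrix with rows $(1,2X_{i,1}-1,\dots,2X_{i,p}-1)$. Multiplying its rows by independent uniform signs preserves its singular values and produces such a matrix $\mathbf A$. Take $t=1/(2C_0)$. Since $\limsup p/n<1$, there is $c>0$ such that $\sigma_{\min}(\mathbf R)\ge2c\sqrt n$ with probability tending to one. For each $w$, we have $2\X w=\mathbf R(w_0,w^\top)^\top$ for a suitable scalar $w_0$. On this event, therefore, $\|\X w\|_2\ge c\sqrt n\,\|w\|_2$ for all $w$. This proves (C2), and we work on this event from now on.

\paragraph{The lower bound.} Let $\mathbf g,\mathbf h\in\mathbb R^M$ hold the grid values of $g$ and $h$, and let $\boldsymbol\xi=(\xi_1,\dots,\xi_n)^\top$. Then $\mathcal E=\boldsymbol\xi\mathbf g^\top$. The unit vector $v=\mathbf h/\|\mathbf h\|_2$ lies in the row space of $\Bs$. For $\gamma=\mathbf g^\top v$, convergence of Riemann sums gives
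\[
\frac{\gamma^2}{M}\to\frac{(\int gh)^2}{\int h^2}=\frac{(1/216)^2}{1/324}=\frac1{144}.
\]
Let $\Pi$ be the orthogonal projection onto the $p$-dimensional column space of $\X$. Given the covariates, $\|\Pi\boldsymbol\xi\|_2^2$ has mean $p$ and variance $2\sum_{i\ne k}\Pi_{i,k}^2\le2p$. Hence $\|\Pi\boldsymbol\xi\|_2^2/p\to1$ in probability.

Choose $w$ with $\X w=\Pi\boldsymbol\xi$, and put $\Delta_0=\gamma wv^\top$. Then
\[
\|\X\Delta_0\|_F^2=\langle\Z,\Delta_0\rangle_F=\gamma^2\|\Pi\boldsymbol\xi\|_2^2,\qquad
\|\Delta_0\|_F\le\frac{\gamma\|\Pi\boldsymbol\xi\|_2}{c\sqrt n}=O_P\big(\sqrt{pM/n}\big).
\]
By \eqref{eq:G} and \eqref{eq:lip},
\[
G(\Delta_0)\le-\gamma^2\|\Pi\boldsymbol\xi\|_2^2+C_\J\lambda\sqrt{pM}\,\|\Delta_0\|_F=-\big(\tfrac1{144}+o_P(1)\big)pM .
\]
The matrix $\Bs+\Delta_0$ has rank at most $r$, so it lies in the closure of $\Mr$. Since $\Phi$ is continuous, $G(\Bh-\Bs)\le G(\Delta_0)+M$. As $p\to\infty$, with probability tending to one we obtain
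\[
\frac{pM}{150}\le-G(\Bh-\Bs)\le\big(2\|\Z\|_F+C_\J\lambda\sqrt{pM}\big)\,\|\Bh-\Bs\|_F .
\]
The bracket is $O_P(\sqrt{npM})$ by Lemma \ref{lem}(i), which proves the lower bound. The last assertion follows because the rate in \eqref{eq:HH} is at most $\sqrt{2\kappa_n\,pM/n}$. \qed

\begin{remark}
Take $r=1$ and $p=o(n)$ in this model. Then an exact minimizer over $\mathcal M_1$ exists with probability tending to one. Indeed, $\Phi$ is continuous and coercive, so it attains its minimum over the matrices of rank at most one. The derivation of \eqref{eq:finite} places any such minimizer within $o_P(\sqrt M)$ of $\Bs$. Since $\|\Bs\|_F\asymp\sqrt M$, the minimizer is nonzero.

The same case identifies a step of \cite{HH} that fails. With $e_1$ the first coordinate vector, their Lemma A.1 asserts that $\|(I-e_1e_1^\top)\Z vv^\top\|_F=O_P(\sqrt{np})$. Here $\Z v=\gamma\X^\top\boldsymbol\xi$ and $\|\X^\top\boldsymbol\xi\|_2^2\ge nc^2\|\Pi\boldsymbol\xi\|_2^2$, while the first coordinate of $\X^\top\boldsymbol\xi$ is $O_P(\sqrt n)$. The true order of this block is therefore $\sqrt{npM}$.
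\end{remark}

\subsubsection{Proof of Theorem \ref{thm:functional}}

Let $\beta^\circ$ interpolate $\beta^\ast$ linearly at $u_0,\dots,u_M$, and let $V_m$ be the variation of $\beta^\ast$ on $[u_{m-1},u_m]$. On that interval, $\|\beta^\circ(u)-\beta^\ast(u)\|_2\le V_m$. Hence
\[
\|\beta^\circ-\beta^\ast\|_{L^2}^2\le M^{-1}\sum_mV_m^2\le M^{-1}\mathrm{TV}(\beta^\ast)^2 .
\]
Convexity of the squared norm on each interval gives $\|\hat\beta-\beta^\circ\|_{L^2}^2\le M^{-1}\|\Bh-\Bs\|_F^2$. The first claim now follows from \eqref{eq:rate}.

For the second claim, \eqref{eq:model} gives
\[
Q_{Y_{\rm new}}-\widehat Q_{\rm new}=\varepsilon_{\rm new}-\bar\varepsilon-(\hat\beta-\beta^\ast)^\top(X_{\rm new}-\bar X).
\]
By the triangle and Jensen inequalities, the conditional expectation of its $L^2$ norm is at most
\[
\sigma_\varepsilon+\|\bar\varepsilon\|_{L^2}+\big(\|\Sigma\|_{\rm op}^{1/2}+\|\bar X-\mu\|_2\big)\,\|\hat\beta-\beta^\ast\|_{L^2}.
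\]
We have $\E\|\bar\varepsilon\|_{L^2}^2\le1/n$ and $\E\|\bar X-\mu\|_2^2\le p/n$. Lemma \ref{lem}(ii) forces $p<n$ for large $n$, so $\|\bar X-\mu\|_2$ is both $O_P(1)$ and $O_P(\rho_n)$. Substituting the first claim completes the proof. \qed

\end{document}
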